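# Asymmetric Nash Seeking via Stagewise Response Maps: Tight Query Exponents at Polynomial Horizons and Robustness to Inexact Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player that knows its own optimization model can find a Nash equilibrium by querying its opponent's best response. Rabbani, Mojahed, and Nazari proved linear convergence in this setting when a relative dominance margin $\delta$ is positive. Their guarantee takes at least order $\delta^{-2}$ queries to halve the error, and order $\delta^{-1}$ is the classical benchmark for unstructured responses. This paper determines the best exponent when the opponent responds stage by stage, as in their example, with $d$ variables at each of $N$ stages. We fix $d$, allow queries on a product of stage sets, and leave computation between queries unrestricted. For $\delta\le1/2$, a deterministic method halves a known error bound with $O(\delta^{-(d-1)/(d+1)}\log(1/\delta)\log(N/\delta))$ queries. For $d\ge2$, small $\delta$, and $N\ge\delta^{-5}$, every randomized method needs $\Omega(\delta^{-(d-1)/(d+1)})$ queries to gain a fixed constant factor. At polynomial horizons, scalar stages therefore cost polylogarithmically many queries, whereas planar stages can cost $\delta^{-1/3}$. Under uniformly bounded errors at each stage, the method reaches the optimal worst-case accuracy up to an absolute constant.

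## I. Introduction

Planning next to an agent whose objective is private is a routine task in autonomy and control. Often the only access to that agent is to propose a plan and observe the reaction. Each observation costs an experiment or a simulation, so the number of observations is a natural price of computing a Nash equilibrium.

Rabbani, Mojahed, and Nazari [1] formalized this information structure for two players. Player 1 has a $\mu$-strongly convex cost whose gradient is $L_{12}$-Lipschitz in the opponent's action, and Player 2 has an $L_2$-Lipschitz response map. Their projected gradient-response iteration converges linearly when $\delta=1-L_{12}L_2/\mu$ is positive. At the best stepsize, their bound takes at least order $\delta^{-2}$ queries to halve the error.

One class of faster methods treats the composed best responses as a black-box contraction. Iterating it halves the error in $O(\delta^{-1})$ queries. In high dimension, no deterministic method improves this order on general contractions [2]–[4]. Cutting-plane methods depend only logarithmically on the margin, but their guarantees grow at least linearly with the total dimension [5], [6].

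Other work exploits separability in convex minimization. Hochbaum and Shanthikumar [7] solve linearly constrained problems with scalar components on successively finer grids. Dong et al. [8] minimize a sum of low-dimensional convex functions with a number of component queries nearly linear in the sum of the dimensions. Both approaches rely on a common objective, which a game need not have.

The structure considered here comes from the example in [1]. There, Player 2's action at each time depends only on Player 1's action at that time. All coupling across time lies in Player 1's known cost, and one query tests every stage at once. The analysis in [1] does not use this structure. We ask how many queries it can save.

Several tools are borrowed. The lower bound combines pointer chasing [9], coset coding [10], and Kirszbraun extension [11]. The upper bound uses a gap in the style of Fitzpatrick functions and accuracy certificates [12], [13], followed by cuts measured with the entropic barrier [14], [15]. Blockwise outer approximations with that barrier appear in [8], the closest algorithmic precedent we know. Our point-dependent weights are in the spirit of [16].

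For fixed stage dimension $d$, and counting only response queries, the contributions are as follows:

- We prove that $\Omega(\delta^{-(d-1)/(d+1)})$ queries are necessary, even with randomization, when $d\ge2$, $\delta$ is small, and the horizon satisfies $N\ge\delta^{-5}$. For $d\in\{2,3\}$, this remains true when Player 1 minimizes a quadratic over a polytope.
- We give a deterministic method that attains this exponent for every $d\ge1$ and $\delta\le1/2$, up to a factor $\log(1/\delta)\log(N/\delta)$. Its queries range over a product of stage sets.
- We show that the same query bound holds under uniform stagewise response errors, down to an accuracy within a factor $23$ of the best worst-case guarantee.

## II. Problem Formulation and Information Structure

Player 1 chooses $u=(u_1,\dots,u_N)\in\mathrm X_1$ to minimize $J_1(u,v)$, and Player 2 chooses $v=(v_1,\dots,v_N)\in\mathrm X_2$, where $u_t,v_t\in\mathbb R^d$. Norms are Euclidean, and $\Pi$ denotes projection. The first three assumptions are those of the convergence theorem in [1].

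**Assumption A.1.** The sets $\mathrm X_1,\mathrm X_2\subset\mathbb R^{Nd}$ are nonempty, compact, and convex.

**Assumption A.2.** The cost $J_1$ is continuous, and is $\mu$-strongly convex and $L_1$-smooth in $u$. Its gradient $\nabla_uJ_1$ is $L_{12}$-Lipschitz in $v$.

**Assumption A.3.** Player 2's best response $\mathrm{BR}_2:\mathrm X_1\to\mathrm X_2$ is single-valued and $L_2$-Lipschitz, and $m\triangleq\mu-L_{12}L_2>0$.

**Assumption B.1 (Stagewise response).** There are closed convex sets $U_t\subseteq\mathbb R^d$ with $\mathrm X_1\subseteq U\triangleq\prod_tU_t$, and $L_2$-Lipschitz maps $b_t:U_t\to\mathbb R^d$, such that
$$\mathrm{BR}_2(u)=(b_1(u_1),\dots,b_N(u_N)),\qquad u\in\mathrm X_1.$$

A *query* at $u\in U$ returns all $N$ values $b_t(u_t)$. If $\mathrm X_1$ is a box, one may take $U=\mathrm X_1$, so that every query is feasible. Player 1 knows $J_1$, the sets, and the constants, but not the maps $b_t$. Its own computation is free.

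Write
$$\delta=m/\mu,\qquad\theta=1-\delta .$$
We assume $\delta\le1/2$ throughout. Larger margins are covered by overestimating the Lipschitz constants.

Let $\mathrm{BR}_1(v)=\arg\min_{u\in\mathrm X_1}J_1(u,v)$. Adding the optimality conditions at two values of $v$ shows that $\mathrm{BR}_1$ is $(L_{12}/\mu)$-Lipschitz. Hence $\mathrm{BR}_1\circ\mathrm{BR}_2$ is a $\theta$-contraction, and its fixed point $u^\star$ gives the unique Nash equilibrium $(u^\star,v^\star)$.

## III. Hard Games & Query Lower Bound

This section hides a path in the stage maps so that it can be followed only a few steps per query. We first need a way to store a secret that resists partial reading.

**Lemma 1 (Coset code).** *Let $B$ be a positive even integer and $|\Sigma|\le2^{B/8}$. There are nonempty sets $C_\varsigma\subset\{\pm1\}^B$, $\varsigma\in\Sigma$, such that:*

1. *words from different sets differ in more than $B/16$ positions;*
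2. *in a uniformly random word of $C_\varsigma$, any $B/16$ or fewer positions are independent uniform signs.*

*Proof.* Identify signs with $\mathbb F_2$. The set $\mathcal B$ of words of weight at most $B/16$ has at most $2^{0.34B}$ elements, since the binary entropy of $1/16$ is below $0.34$. For a uniformly random $(B/2)\times B$ matrix $E$, some nontrivial combination of rows lies in $\mathcal B$ with probability at most $2^{B/2+0.34B-B}<1$. Fix $E$ for which none does.

Then $E$ is onto. On each fiber of $E$, every nontrivial parity of at most $B/16$ positions is nonconstant, hence balanced. This gives property 2. Greedily choose at least $2^{0.16B}$ values of $E$ whose pairwise differences avoid $E\mathcal B$. Their fibers have property 1. ∎

**Theorem 1 (Lower bound under stagewise response).** *For each $d\ge2$ there are $c_d,\delta_d>0$ with the following property. Fix positive constants $\mu\le L_1$, $L_{12}$, $L_2$ with $0<\delta\le\delta_d$, and a horizon $N\ge\delta^{-5}$. There exist boxes $\mathrm X_1\ni0$ and $\mathrm X_2$, a cost $J_1$, a number $R>0$, and a distribution over response maps such that:*

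1. *every resulting game satisfies Assumptions A.1–A.3 and B.1 with $U=\mathbb R^{Nd}$, and has $\|u^\star\|=R$;*
2. *every randomized method making at most $c_d\,\delta^{-(d-1)/(d+1)}$ queries returns a point $\hat u$ with $\mathbb E\|\hat u-u^\star\|\ge R/10$.*

*Proof.* Rescaling $v$ and $J_1$, we may assume $\mu=L_2=1$ and $L_{12}=\theta$.

*Step 1: Parameters.* Set
$$K=\lfloor c_d\,\delta^{-(d-1)/(d+1)}\rfloor,\qquad n=16K,\qquad M=32K,\qquad s^2=640\,n\delta .$$
For small $c_d$ we have $s<1$; write $s=\sin\psi$ with $\psi\in(0,\pi/2)$. Choose $\delta_d\le1/2$ after $c_d$ so that $K\ge1$.

The unit sphere of $\mathbb R^d$ contains $\Omega_d(\psi^{-(d-1)})$ points at pairwise angles at least $2\psi$. On the other hand,
$$M\psi^{d-1}=O_d\big(K(K\delta)^{(d-1)/2}\big)=O_d\big(c_d^{(d+1)/2}\big).$$
For small $c_d$ we can therefore fix $M$ such unit vectors $w_1,\dots,w_M$. Choose a prime $q\in[M/\delta,\,2M/\delta]$ and put $B=M(q-1)$. Then $q\ge64$, $q-M\ge\theta q$, and $Mq\le2B$.

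*Step 2: Stage maps.* Given signs $\omega_1,\dots,\omega_M$, define $b(0)=0$ and, for $p\in\mathbb R^d\setminus\{0\}$,
$$b(p)=\|p\|\,(\cos\vartheta(p),\sin\vartheta(p),0,\dots,0),\qquad \vartheta(p)=\sum_{\alpha=1}^M\omega_\alpha\big(\psi-\angle(p,w_\alpha)\big)_+ .$$
The open caps of radius $\psi$ about the $w_\alpha$ are disjoint. Hence $|\vartheta(p)-\vartheta(p')|\le\angle(p,p')$, and $b$ is $1$-Lipschitz by the law of cosines. Each value $b(p)$ depends on at most one sign, whose index is determined by $p$. Also,
$$b(w_\alpha)=(\cos\psi,\ \omega_\alpha s,\ 0,\dots,0).$$

Each stage uses a map of this form with its own signs. Take $\mathrm X_1=[-1,1]^{Nd}$ and $\mathrm X_2=[-\sqrt d,\sqrt d]^{Nd}$. The stage maps form the best response for $J_2=\frac12\sum_t\|v_t-b_t(u_t)\|^2$.

*Step 3: Layers and nodes.* There are $n$ layers. The stages of a layer are the pairs $(i,j)\in\mathbb F_q\times(\mathbb F_q\setminus\{0\})$, and its *nodes* are the elements of $\mathbb F_q$. Sign number $\alpha$ of stage $(i,j)$ belongs to the node $i+\alpha j$. For small $c_d$ we have $2nq^2\le2^{17}K^3\delta^{-2}\le\delta^{-5}$, so the layers use at most half the horizon. The remaining stages have zero response.

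Each node owns $B$ signs, in distinct stages. For nodes $a\ne a'$ and indices $\alpha\ne\alpha'$, exactly one stage gives sign $\alpha$ to $a$ and sign $\alpha'$ to $a'$. Let $u^a$ be the layer action equal to $w_\alpha$ at each stage where $a$ owns sign $\alpha$, and zero elsewhere. Then
$$\|u^a\|^2=B,\qquad\langle u^a,u^{a'}\rangle=\Big\|\sum_\alpha w_\alpha\Big\|^2-M\in[-M,\,M^2-M].\tag{1}$$
The supports of $u^a$ and $u^{a'}$ share $M^2-M$ stages, so their symmetric difference has $2M(q-M)\ge2\theta Mq$ stages. In particular,
$$B\le\|u^a-u^{a'}\|^2\le2Mq.\tag{2}$$

*Step 4: The hidden path.* Since $q^n\le2^{B/8}$, Lemma 1 applies with $\Sigma=\mathbb F_q^n$. Independently for each node $a$ of each layer $k$, draw a uniform secret $\varsigma(k,a)\in\mathbb F_q^n$, and write a uniform word of $C_{\varsigma(k,a)}$ on the signs of that node. Denote the full table of signs by $\omega$. It defines a path
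$$a_1=0,\qquad a_j=\sum_{k<j}\varsigma_j(k,a_k),\quad j=2,\dots,n.\tag{3}$$
Put $u^\omega=(u^{a_1},\dots,u^{a_n})$, padded with zeros, and let $v^\omega$ be the response to $u^\omega$ under $\omega$. We claim that any two such tables satisfy
$$\|u^\omega-u^{\omega'}\|^2-\theta^2\|v^\omega-v^{\omega'}\|^2\le0.\tag{4}$$

This is clear if their paths agree. Otherwise, split the left side by layers. A layer with different nodes contributes at most $2Mq(1-\theta^3)\le12\delta B$. A layer with the same node contributes at most zero.

By (3), some common node before the first disagreement has different secrets in the two tables. Its two words differ in more than $B/16$ positions, so its layer contributes at most
$$-4\theta^2s^2B/16\le-40\,n\delta B.$$
Summing over the layers proves (4).

Kirszbraun's theorem [11] extends any Lipschitz map on a subset of a Euclidean space, with values in a Euclidean space, to the whole space with the same constant. By (4), there is a single $\theta$-Lipschitz map $T_0$ with $T_0(v^\omega)=u^\omega$ for all $\omega$. Set
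$$J_1(u,v)=\tfrac12\|u-T_0(v)\|^2 .$$
This cost does not depend on $\omega$ and satisfies Assumption A.2. The equilibrium under $\omega$ is $(u^\omega,v^\omega)$, so claim 1 holds with $R=\sqrt{nB}$.

*Step 5: Progress per query.* Condition on the method's random seed. At each query, give the method one sign per stage, chosen so that it determines that stage's answer. Call a node *open* once more than $B/16$ of its signs have been read, and at that moment reveal its whole word for free. During $K$ queries, at most $Kq(q-1)$ signs are read in a layer. Thus at most $16Kq/M=q/2$ of its nodes open.

Let $f_r$ be the first layer whose path node is not open after $r$ queries, with $f_r=n+1$ if there is none. By (3), the transcript determines $f_r$ and the path through that layer.

A transcript fixes at most $B/16$ signs of each unopened node. By Lemma 1 and independence across nodes, the secrets of unopened nodes are conditionally independent and uniform. If $f_r\le n$, fix all secrets except that of the path node in layer $f_r$. Equation (3) is then a triangular bijection from the coordinates $j>f_r$ of that secret to $(a_j)_{j>f_r}$. Hence these later nodes are independent and uniform given the transcript.

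The same transcript determines which nodes will be open after the next query. Consequently,
$$\Pr[f_{r+1}\ge f_r+1+i]\le2^{-i},\qquad i\ge0.$$
It follows that $\mathbb Ef_K\le1+2K\le3K$, so $f_K\le n/2$ with probability at least $5/8$.

Fix a final transcript with $f_K\le n/2$. Draw two conditionally independent tables $\omega,\omega'$, and let $Z\le n$ count the layers where their paths differ. Then $\mathbb EZ\ge\frac n2(1-1/q)\ge0.49n$. By (2),
$$2\,\mathbb E\|\hat u-u^\omega\|\ge\mathbb E\|u^\omega-u^{\omega'}\|\ge\sqrt B\;\mathbb E\sqrt Z\ge0.49\sqrt{nB}.$$
Averaging over transcripts gives
$$\mathbb E\|\hat u-u^\omega\|\ge0.15\sqrt{nB},\tag{5}$$
which proves claim 2. ∎

In dimensions two and three, the nonlinear map $T_0$ can be replaced by a matrix.

**Theorem 2 (Lower bound with a quadratic cost).** *For $d\in\{2,3\}$, and possibly smaller $c_d,\delta_d$, claims 1 and 2 of Theorem 1 also hold with a cost $J_1(u,v)=\frac\mu2\|u-Av\|^2$, a polytope $\mathrm X_1$, and a box $\mathrm X_2$.*

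*Proof.* Keep the preceding construction. Now $K\le c_d\delta^{-1/2}$, so decreasing $c_d$ ensures $s^2\le1/(128n)$.

Let $\chi^a$ be the indicator vector of the support of $u^a$. By (1), any real coefficients $\lambda_a$ satisfy
$$\Big\|\sum_a\lambda_au^a\Big\|^2\le Mq\|\lambda\|^2+(M^2-M)\Big(\sum_a\lambda_a\Big)^2,$$
while
$$\Big\|\sum_a\lambda_a\chi^a\Big\|^2=M(q-M)\|\lambda\|^2+(M^2-M)\Big(\sum_a\lambda_a\Big)^2 .$$
Thus a linear map $T$ of norm at most $\theta^{-1/2}$ sends each $\chi^a$ to $u^a$. Apply it layer by layer.

Give every stage in the layers a twin stage whose response is the identity, and identify scalars at a twin with its first coordinate. Let $v^{(1)},v^{(2)}$ collect the first and second response coordinates at the original stages. Let $v^{(3)}$ collect the first coordinates at the twins. Define
$$Av=\Big(\theta^2Tv^{(1)},\ \ \theta\,\frac{sv^{(2)}+v^{(3)}}{\sqrt{1+s^2}}\Big),$$
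so that $\|A\|\le\theta$.

At each original stage, let $\zeta^\omega$ record the sign owned by the path node, or zero if there is none. Put $\tilde u^\omega=(u^\omega,\zeta^\omega)$ and $\mathrm X_1=\operatorname{conv}\{\tilde u^\omega\}$. The response $\tilde v^\omega$ to $\tilde u^\omega$ under $\omega$ satisfies
$$A\tilde v^\omega-\tilde u^\omega=(-\kappa_1u^\omega,\ \kappa_2\zeta^\omega),$$
where
$$\kappa_1=1-\theta^2\sqrt{1-s^2}\le\frac{s^2}2+\frac{s^4}2+2\delta,\qquad\kappa_2=\theta\sqrt{1+s^2}-1\ge\frac{s^2}2-\frac{s^4}8-2\delta\ge\frac{s^2}4 .$$
All $u^\omega$ and $\zeta^\omega$ have squared norm $nB$. Therefore
$$2\langle A\tilde v^\omega-\tilde u^\omega,\ \tilde u^{\omega'}-\tilde u^\omega\rangle=\kappa_1\|u^\omega-u^{\omega'}\|^2-\kappa_2\|\zeta^\omega-\zeta^{\omega'}\|^2 .$$

The right side is nonpositive if the paths agree. Otherwise, the layers with different nodes contribute at most
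$$2Mq(\kappa_1-\theta\kappa_2)\le4B(s^4+5\delta)$$
each, hence at most $s^2B/16$ in total. The other layers contribute at most zero, and a common node with different secrets contributes at most $-\kappa_2B/4\le-s^2B/16$.

Thus $\tilde u^\omega=\Pi_{\mathrm X_1}(A\tilde v^\omega)$ is the equilibrium action. The twins reveal nothing about $\omega$, so (5) gives the result with $R=\sqrt{2nB}$. ∎

Intuitively, hiding from $K$ queries on a sphere takes caps of width $\psi\approx K^{-1/(d-1)}$. The signs in one layer create a surplus $\psi^2$ in squared distance, which must pay for a loss $\delta$ in each of about $K$ layers. The balance $\psi^2\approx K\delta$ gives the exponent.

## IV. Sweep-and-Cut Iteration & Matching Upper Bound

We next construct a phase that starts from $u^0\in\mathrm X_1$ with $\|u^0-u^\star\|\le R$ and halves this bound. The phase first samples concentric spheres at every stage, which limits how much can remain hidden. It then removes the remaining ambiguity by cutting planes. Set
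$$\gamma=\delta^{2/(d+1)}\in[\delta,1],\qquad\sigma=\frac{\delta}{64N},\qquad\nu=2d+2.$$

Extend $b_t$ to $\mathbb R^d$ as $b_t\circ\Pi_{U_t}$, and extend $\mathrm{BR}_1$ as $\mathrm{BR}_1\circ\Pi_{\mathrm X_2}$. This preserves the Lipschitz constants and the cost of a query. Query $u^0$, call the answer $v^0$, and use the coordinates
$$x=\frac{u-u^0}{R},\qquad y=\frac{\sqrt\theta\,(v-v^0)}{L_2R},\qquad z=(x,y).$$
Let $P$ be $\mathrm{BR}_1$ in these coordinates, followed by projection onto the unit ball. Then
$$\|P(y)\|\le1,\qquad\|P(y)-P(y')\|^2\le(1-\delta)\|y-y'\|^2.\tag{6}$$
The equilibrium $z^\star$ lies in the known set $\mathcal P=\{(P(y),y):y\in\mathbb R^{Nd}\}$.

For a single stage or for the whole horizon, write
$$Q(z)=\|x\|^2-\|y\|^2,\qquad Q_\gamma(z)=Q(z)+\gamma\|x\|^2 .$$
Query number $i$ produces an *observation* $z_{t,i}\in\mathbb R^{2d}$ at stage $t$. The first observation is $0$. The only property of the answers that we use is
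$$Q(z-z')\ge-\sigma\quad\text{if each of }z,z'\text{ is an observation at stage }t\text{ or equals }z_t^\star.\tag{7}$$
Exact answers satisfy (7) by Assumption B.1. Define
$$\ell_{t,i}(z)=Q(z-z_{t,i})+\sigma,\qquad h_t=\min_i\ell_{t,i},$$
$$\mathcal S=\{z\in\mathcal P:\ h_t(z_t)\ge0\text{ for all }t\}.$$
The set $\mathcal S$ of surviving candidates shrinks as queries are made and always contains $z^\star$. It is compact, because its points satisfy $\|x\|\le1$ and $\|y_t\|^2\le\|x_t\|^2+\sigma$.

An *anchor* at stage $t$ is a convex combination $W_t=\sum_ip_i\ell_{t,i}$. With $\bar z_t=\sum_ip_iz_{t,i}$, it has the form
$$W_t(z)=Q(z-\bar z_t)+\tau_t,\qquad\tau_t=\sigma+\tfrac12\sum_{i,j}p_ip_jQ(z_{t,i}-z_{t,j})\ge0.$$
By (7), $W_t$ is nonnegative at all observations, including future ones.

Given an anchor at each stage, a *sweep* queries the points $\bar x_t$ and $\bar x_t+rw$, at all stages simultaneously. Here $w$ ranges over a $(\sqrt\gamma/4)$-net of the unit sphere, and $r$ ranges over the numbers $\sqrt\sigma(9/8)^j\le6/\gamma$ with $j\ge0$. A sweep uses $O_d(\gamma^{-(d-1)/2}\log(N/\delta))$ queries.

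**Lemma 2 (Effect of a sweep).** *After a sweep, every $z=(x,y)\in\mathbb R^{2d}$ with $\|x-\bar x_t\|\le6/\gamma$ satisfies*
$$h_t(z)\le\frac\gamma{16}\|x-\bar x_t\|^2+\frac18\big(W_t(z)+\tau_t\big)+2\sigma.\tag{8}$$

*Proof.* Drop the index $t$. If $W(z)<0$, then $h(z)\le W(z)\le W(z)/8$. Suppose $W(z)\ge0$. If $\|x-\bar x\|<\sqrt\sigma$, the query at $\bar x$ gives $h(z)\le2\sigma$.

Otherwise, take the largest sweep radius $r\le\|x-\bar x\|$. Put $\lambda=r/\|x-\bar x\|\in[8/9,1]$ and $z_\lambda=(1-\lambda)\bar z+\lambda z$. Some observation $z_i$ satisfies
$$Q(z_i-z_\lambda)\le\|x_i-x_\lambda\|^2\le\gamma r^2/16.$$
Every quadratic form obeys
$$(1-\lambda)Q(z_i-\bar z)+\lambda Q(z_i-z)=Q(z_i-z_\lambda)+\lambda(1-\lambda)Q(z-\bar z).$$
Substituting $Q(z_i-\bar z)\ge-\tau$ and $Q(z-\bar z)=W(z)-\tau$ yields
$$Q(z_i-z)\le\frac\gamma{16}\|x-\bar x\|^2+(1-\lambda)W(z)+\frac{(1-\lambda)^2}{\lambda}\tau,$$
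which implies (8). ∎

For a random vector, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. For a random point $Z=(X,Y)$ of $\mathcal P$, define
$$g_t=\operatorname{Var}Y_t-\operatorname{Var}X_t .$$
Applying (6) to two independent copies gives
$$\sum_tg_t\ge\delta\operatorname{Var}Y.\tag{9}$$
Suitably placed sweeps bound each $g_t$ from above.

**Lemma 3 (Stage weights).** *With $O(\log(1/\delta))$ sweeps, Player 1 can find functions $H_t$ on $\mathbb R^{2d}$, each affine in $(x,y,\|x\|^2,\|y\|^2)$, such that:*

1. *every $z\in\mathcal S$ satisfies $H_t(z_t)\ge3\sigma$ and $\sum_tH_t(z_t)\le50\gamma$;*
2. *every random point $Z$ of $\mathcal S$ satisfies $g_t\le\mathbb EH_t(Z_t)$.*

*Proof.* Define
$$\Phi(z)=\max_{p\in\mathcal P}Q_\gamma(z-p),\qquad F(z)=\sum_th_t(z_t)-\Phi(z).$$
Since $P$ is bounded, the maximum is attained, in a fixed compact set when $z$ is bounded. Taking $p=(P(y),y)$ shows that $\Phi\ge0$. Together with the first observation, it gives
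$$F(z)\le\|x\|^2-(1+\gamma)\|x-P(y)\|^2-\|y\|^2+N\sigma .$$
Thus $F$ attains its maximum $\Gamma$ at some $z^c$, and $\Gamma\le(1+\gamma)/\gamma+N\sigma$. In particular, the gap $G\triangleq\Gamma+\gamma$ is at most $4/\gamma$.

*Choice of anchors.* The function $F$ is the minimum of the functions $\sum_t\ell_{t,i_t}(z_t)-Q_\gamma(z-p)$. Each equals $-\gamma\|x\|^2$ plus an affine function. At a maximizer of such a compactly indexed minimum, zero is a convex combination of the active gradients [17, Ch. D]. Hence there are anchors $W_t$, with sum $W(z)=\sum_tW_t(z_t)$, and a convex combination $V$ of functions $Q_\gamma(\cdot-p)$, $p\in\mathcal P$, such that
$$F(z)\le W(z)-V(z)=\Gamma-\gamma\|x-x^c\|^2\qquad\text{for all }z.\tag{10}$$

Write $W(z)=Q(z-\bar z)+\tau$ with $\tau=\sum_t\tau_t$, and $V(z)=Q_\gamma(z-\tilde z)+\tilde\tau$. If $(X,Y)$ is the random point of $\mathcal P$ defining $V$, then (6) gives
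$$\tilde\tau=(1+\gamma)\operatorname{Var}X-\operatorname{Var}Y\le\gamma.$$
Stationarity in (10) gives $\bar y=\tilde y$ and $x^c-\bar x=(1+\gamma)(x^c-\tilde x)$. Evaluating at $z^c$, we find $\Gamma=\tau-\tilde\tau+\frac\gamma{1+\gamma}\|x^c-\bar x\|^2$. Therefore
$$0\le\tau+\frac\gamma2\|x^c-\bar x\|^2\le G.\tag{11}$$

*Decrease of the gap.* Sweep with these anchors, and let $F'\le F$ and $G'$ be the updated quantities. Consider any $z$ with $F'(z)\ge-\gamma$. By (10) and (11),
$$\|x-\bar x\|^2\le2\|x-x^c\|^2+2\|x^c-\bar x\|^2\le6G/\gamma\le24/\gamma^2,$$
so (8) applies at every stage. Also $\Phi\ge\max\{0,V\}\ge V/8$. Hence
$$\begin{aligned}F'(z)&\le\frac\gamma{16}\|x-\bar x\|^2+\frac18\big(W(z)-V(z)+\tau\big)+2N\sigma\\&\le\frac18\big(\Gamma+\tau+\gamma\|x^c-\bar x\|^2\big)+2N\sigma\ \le\ \frac38G+\gamma.\end{aligned}$$
It follows that $G'\le G/2+2\gamma$. After $\lceil\log_2(4/\gamma^2)\rceil$ sweeps, $G\le5\gamma$.

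*The weights.* Choose anchors as above once more, sweep with them, and set
$$H_t(z)=\gamma\|x-\bar x_t\|^2+W_t(z)+\tau_t+3\sigma .$$
Let $z\in\mathcal S$. Then $W_t(z_t)\ge0$, and (6) gives $V(z)\le4\gamma$. By (10), $W(z)+\gamma\|x-x^c\|^2\le8\gamma$. By (11), $\tau\le5\gamma$ and $\|x^c-\bar x\|^2\le10$. Thus $\|x-\bar x\|\le6$, and
$$\sum_tH_t(z_t)\le36\gamma+8\gamma+5\gamma+3N\sigma\le50\gamma.$$
This proves claim 1.

For claim 2, note that $0\le\mathbb E\ell_{t,i}(Z_t)=\ell_{t,i}(\mathbb EZ_t)-g_t$ for every $i$. Hence $g_t\le h_t(\mathbb EZ_t)$. Similarly, $W_t(\mathbb EZ_t)=\mathbb EW_t(Z_t)+g_t$. Applying (8) at $\mathbb EZ_t$ gives
$$\frac78g_t\le\frac\gamma{16}\mathbb E\|X_t-\bar x_t\|^2+\frac18\big(\mathbb EW_t(Z_t)+\tau_t\big)+2\sigma\le\frac78\,\mathbb EH_t(Z_t).\qquad∎$$

To measure the progress of a cut, let $\mathcal K\subset\mathbb R^\nu$ be a convex body. For $\xi$ in its interior, define
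$$S_{\mathcal K}(\xi)=\min_{a\in\mathbb R^\nu}\ \ln\int_{\mathcal K}e^{-\langle a,\zeta-\xi\rangle}\,d\zeta,\qquad D_{\mathcal K}=\exp\!\Big(\frac{S_{\mathcal K}}{2\nu}\Big).$$
The function $-S_{\mathcal K}$ is the entropic barrier [14]. It is smooth, the minimizer is $a=\nabla S_{\mathcal K}(\xi)$, and the density on $\mathcal K$ proportional to $e^{-\langle a,\zeta\rangle}$ has mean $\xi$.

We use two standard facts [18]. Marginals of log-concave functions are log-concave (Prékopa). A halfspace whose boundary passes through the mean of a log-concave density has probability at most $1-1/e$ (Grünbaum).

**Lemma 4 (Effect of a cut).** *Let $\mathcal K'\subseteq\mathcal K$ be convex bodies with interior points $\xi'$ and $\xi$, respectively. Then*
$$D_{\mathcal K'}(\xi')\le D_{\mathcal K}(\xi)+\langle\nabla D_{\mathcal K}(\xi),\xi'-\xi\rangle-\frac{D_{\mathcal K}(\xi)}{20\nu}\,\mathbf 1\{\xi\notin\mathcal K'\}.$$

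*Proof.* Translate so that $\xi=0$. Put
$$a=\nabla S_{\mathcal K}(0),\qquad\lambda=\frac{\langle a,\xi'\rangle}{2\nu},\qquad w=\frac{D_{\mathcal K'}(\xi')}{D_{\mathcal K}(0)}.$$
We must show that $\lambda\ge w-1$, with an additional $1/(20\nu)$ when $0\notin\mathcal K'$.

By Prékopa's theorem, the function
$$r\mapsto\int_{r\mathcal K}e^{-\langle a,\zeta\rangle}d\zeta=r^\nu\int_{\mathcal K}e^{-r\langle a,\zeta\rangle}d\zeta$$
is log-concave on $r>0$. Its logarithmic derivative at $r=1$ is $\nu$. Testing $ra$ in the definition of $S_{\mathcal K'}(\xi')$ therefore gives
$$2\ln w\le2r\lambda+r-1-\ln r.$$
With $r=w^{-2}$, this reads
$$\lambda\ge w-1+\tfrac12(w-1)^2 .$$

That suffices unless $0\notin\mathcal K'$ and $(w-1)^2<1/(10\nu)$. In that case, $\mathcal K'$ lies in a halfspace whose boundary contains $0$. Testing $a$ and applying Grünbaum's inequality gives $2\nu\ln w\le2\nu\lambda-2/5$. Since $\ln w\ge w-1-(w-1)^2$ for $w\ge1/2$, we obtain $\lambda\ge w-1+1/(10\nu)$. ∎

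**Theorem 3 (Global linear convergence).** *Suppose Assumptions A.1–A.3 and B.1 hold with $\delta\le1/2$. Given $u^0\in\mathrm X_1$, a bound $R\ge\|u^0-u^\star\|$, and $\eta\in(0,R)$, a deterministic method finds $\hat u\in\mathrm X_1$ with $\|\hat u-u^\star\|\le\eta$ using at most*
$$C_d\;\delta^{-\frac{d-1}{d+1}}\,\log\frac1\delta\,\log\frac N\delta\,\Big\lceil\log_2\frac R\eta\Big\rceil\tag{12}$$
*queries, where $C_d$ depends only on $d$.*

*Proof.* It suffices to complete one phase. Perform the sweeps of Lemma 3 and fix the resulting functions $H_t$. For a random point $Z$ of $\mathcal S$, define the moment vectors
$$\xi_t=\mathbb E\big(X_t,Y_t,\|X_t\|^2,\|Y_t\|^2\big)\in[-2,2]^\nu .$$
The expectations of $H_t(Z_t)$ and $\ell_{t,i}(Z_t)$ are affine functions of $\xi_t$. We denote them by $H_t(\xi_t)$ and $\ell_{t,i}(\xi_t)$.

Let $\mathcal M$ be the set of all $\xi=(\xi_t)_t$ arising from random points of the current set $\mathcal S$ with $\operatorname{Var}Y\ge1/16$. It is compact and convex, since $\operatorname{Var}Y$ is a continuous concave function of $\xi$. Initialize $\mathcal K_t=[-3,3]^\nu$ and put $\beta=1/\ln(3\nu/\sigma)<1$. While $\mathcal M\ne\emptyset$, repeat:

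1. Choose $\xi\in\mathcal M$ maximizing $\sum_t\Psi_t(\xi_t)$, where $\Psi_t=H_t^{1-\beta}D_{\mathcal K_t}^{\beta}$.
2. Query the corresponding mean $x=\mathbb EX$.
3. For the new observation $i$, replace each $\mathcal K_t$ by $\mathcal K_t\cap\{\ell_{t,i}\ge-\sigma\}$. Update $\mathcal S$ and $\mathcal M$.

*Range of the potential.* Observations made in this loop satisfy $\|x_{t,i}\|\le1$ and, by (7), $\|y_{t,i}\|\le2$. The linear coefficients of $\ell_{t,i}$ therefore have absolute sum at most $3\nu$. For $\xi\in\mathcal M$ we have $\ell_{t,i}(\xi_t)\ge0$, so $\mathcal K_t$ contains the cube of half-side $\sigma/(3\nu)$ centered at $\xi_t$. Jensen's inequality on this cube, and the choice $a=0$, give
$$\sqrt{2\sigma/(3\nu)}\le D_{\mathcal K_t}(\xi_t)\le\sqrt6 .$$
Since $3\sigma\le H_t\le50$ and $\nu/\sigma\ge512$, both $D_{\mathcal K_t}/H_t$ and its reciprocal are at most $3\nu/\sigma$. Thus, on $\mathcal M$,
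$$H_t/e\le\Psi_t\le eH_t,\qquad0<\sum_t\Psi_t\le50e\gamma.\tag{13}$$

*Weight of the stages that are cut.* Let $\xi$ be the point chosen in step 1, and put $I=\{t:g_t>2\sigma\}$. The new observation satisfies
$$\ell_{t,i}(\xi_t)=\sigma-g_t-\|\mathbb EY_t-y_{t,i}\|^2 .$$
Hence step 3 removes $\xi_t$ from $\mathcal K_t$ for every $t\in I$. By Lemma 3 and (9),
$$\sum_{t\in I}H_t(\xi_t)\ge\sum_{t\in I}g_t\ge\frac\delta{16}-2N\sigma=\frac\delta{32}.\tag{14}$$

*Decrease of the potential.* Let primes denote updated quantities, and take any $\xi'\in\mathcal M'\subseteq\mathcal M$. The weighted arithmetic–geometric mean inequality and Lemma 4 give
$$\begin{aligned}\Psi_t'(\xi_t')&\le\Psi_t(\xi_t)\Big[(1-\beta)\frac{H_t(\xi_t')}{H_t(\xi_t)}+\beta\frac{D_{\mathcal K_t'}(\xi_t')}{D_{\mathcal K_t}(\xi_t)}\Big]\\&\le\Psi_t(\xi_t)+\langle\nabla\Psi_t(\xi_t),\xi_t'-\xi_t\rangle-\frac{\beta}{20\nu}\Psi_t(\xi_t)\,\mathbf 1\{t\in I\}.\end{aligned}$$
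The gradient terms have a nonpositive sum, because $\xi$ is a maximizer over the convex set $\mathcal M$. By (13) and (14), each query either ends the loop or lowers the maximum by at least $\beta\delta/(640e\nu)$. The loop therefore ends after $O_d\big((\gamma/\delta)\log(N/\delta)\big)$ queries.

*End of the phase.* Once $\mathcal M$ is empty, any two points of $\mathcal S$ satisfy $\|y-y'\|<1/2$, since otherwise their uniform mixture would have $\operatorname{Var}Y\ge1/16$. By (6), every point of $\mathcal S$ has $\|x-x^\star\|\le1/2$. Return $u^0+Rx$ for one of them. This point lies on a segment from $u^0$ to a point of $\mathrm X_1$, so it is feasible.

The phase uses
$$O_d\Big(\big(\gamma^{-(d-1)/2}\log(1/\delta)+\gamma/\delta\big)\log(N/\delta)\Big)$$
queries. Both $\gamma^{-(d-1)/2}$ and $\gamma/\delta$ equal $\delta^{-(d-1)/(d+1)}$, and repeating the phase gives (12). ∎

Theorems 1 and 3 together identify the exponent. Fix $d$ and let $\delta\to0$, with $N\ge\delta^{-5}$ bounded by a polynomial in $1/\delta$. The optimal worst-case number of queries for reducing a known error bound by a factor of $16$ is then
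$$\delta^{-\frac{d-1}{d+1}+o(1)}.$$
This holds for deterministic methods, and for randomized methods judged by expected error.

## V. Robustness to Inexact Response Maps

Responses may be simulated or learned rather than exact. The following error model is the one used for the Taylor approximation in the example of [1]. It is stronger than a bound $\varepsilon$ on the total error alone.

**Assumption C.1.** For a known $\varepsilon\ge0$, every query returns values $\hat v_t$ with $\|\hat v_t-b_t(u_t)\|\le\varepsilon/\sqrt N$ at all stages. The errors are otherwise arbitrary.

**Theorem 4 (Robustness to inexact responses).** *Under the hypotheses of Theorem 3 and Assumption C.1, the same method reaches accuracy $\eta$ within the query bound (12), provided that*
$$\eta\ge23\,\frac{L_{12}\varepsilon}{m}.$$
*No number of queries guarantees an error below $L_{12}\varepsilon/m$ on all games satisfying these assumptions.*

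*Proof.* A phase is run only when its radius satisfies $R>\eta$, and it suffices to verify (7) in each phase. Put $\varepsilon'=2\varepsilon/(\sqrt NL_2R)$. Any two points considered in (7) satisfy
$$\|y-y'\|^2\le\theta\big(\|x-x'\|+\varepsilon'\big)^2\le\|x-x'\|^2+\frac\theta\delta\,\varepsilon'^2 .$$
The last term is at most $\sigma$ when $R\ge16\,\theta^{-1/2}L_{12}\varepsilon/m$. This holds because $\theta\ge1/2$.

For the last claim, take $J_1=\frac\mu2\|u\|^2-L_{12}\langle u,v\rangle$ on sufficiently large boxes. Fix a unit vector $w\in\mathbb R^d$ and consider the two games with $b_t(p)=L_2p\pm\varepsilon w/\sqrt N$ at every stage. The answer $L_2u$ is admissible in both. Their equilibrium actions are $2L_{12}\varepsilon/m$ apart, so the expected error is at least $L_{12}\varepsilon/m$ in one of them. ∎

Under this error model, the saving in queries costs at most a constant factor in ultimate accuracy.

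## VI. Illustrative Example

The tug-of-war cart of [1] has box constraints and a scalar stagewise response. It satisfies Assumption B.1 with $d=1$ and $U=\mathrm X_1$. Forces in the plane or in space correspond to $d=2$ or $d=3$. For these classes of games, the table compares the queries used to gain a constant factor in accuracy at polynomial horizons $N\ge\delta^{-5}$.

| Stage dimension | Bound of [1], at fixed $L_1/\mu$ | Iterated best response | Optimal, up to logarithms |
|---|---|---|---|
| $d=1$ | $\delta^{-2}$ | $\delta^{-1}$ | $1$ |
| $d=2$ | $\delta^{-2}$ | $\delta^{-1}$ | $\delta^{-1/3}$ |
| $d=3$ | $\delta^{-2}$ | $\delta^{-1}$ | $\delta^{-1/2}$ |

By Theorem 2, the last column is unchanged if Player 1's problem is restricted to a quadratic program. These are worst-case statements as $\delta\to0$. They do not predict a speedup for the numerical values in [1], where the margin is large.

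## VII. Conclusion

This paper determined the optimal query exponent for asymmetric Nash seeking against a stagewise opponent. For fixed $d$ and polynomial horizons $N\ge\delta^{-5}$, it is $(d-1)/(d+1)$. Polylogarithmically many queries therefore suffice exactly when the stages are scalar.

The results concern information only. The method is not shown to be computationally efficient, and the hard games use time-varying responses and very large descriptions of Player 1's model. Open questions include the exact logarithmic factors, an efficient implementation, and the exponent for quadratic costs when $d\ge4$.
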